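# The cost of finite context: Learning and synchronization timescales of non-Markovian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who sees a stationary process through a window of $L$ symbols misses part of its Fisher information. A predictor with the same window pays an entropy penalty. We determine how these two losses are related. Under a classical mixing condition, the Fisher information rate exists for every differentiable stationary family and is the limit of the information in $L$-gram counts. For almost every hidden Markov model with positive parameters, the information that these counts miss equals the entropy penalty up to polynomial factors in $L$, so the two exponential timescales coincide. Next-token training attains this timescale, and no smooth estimator based on the same counts improves on it. The upper bound on the timescale extends to almost every parameter of any regular mixing family. In that setting a power-law penalty $L^{-\alpha}$, $\alpha>1$, costs at most $L^{1-\alpha+o(1)}$ in information, and this exponent is sharp. The myopic information rate of isolated sequences, which was reported to share the timescales of the entropy, obeys a different law. It relaxes strictly more slowly for every nondegenerate two-state chain observed in noise. It is at most twice as slow at almost every parameter of a regular family, and every ratio between one and two occurs. We also refute the conjecture that cryptic order determines when this rate saturates.

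---

Finite context limits two different tasks. An observer who knows the source needs context to synchronize to it and predict the next symbol. An observer who does not know the source needs context to learn its parameters. The first task is described by the convergence of conditional entropies. Does that convergence also describe the second?

Riechers [1] proposed that it does. Following Radaelli, Landi, Modi and Binder [2], he studied the Fisher information gained from the $L$th symbol of a sequence. He expressed this quantity and the conditional entropy through powers of one operator on belief states, and concluded that they relax on the same timescales. This would let a learning curve be read off from a prediction curve.

We show that the conclusion fails for the quantity studied in Ref. [1], even for two-state models. We then prove that it holds, generically, for the information available to a learner who slides a window along one long sequence. The main step is a lower bound that applies to all statistics of the window at once.

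## I. Introduction to windowed information

Let $P_\theta$ be stationary laws on sequences over a finite alphabet $\mathcal X$, with $\theta$ in an open subset of a Euclidean space. Fix a direction in parameter space and write $\partial$ for the derivative along it. The information quantities below are quadratic forms in this direction, so their scalar values determine the corresponding matrices.

We write $\langle\cdot\rangle$ for expectation and $\|\cdot\|$ for the $L^2$, Euclidean or operator norm. Positive constants $c,C$ do not depend on lengths or words, and $\asymp$ means equality up to such constants.

The score of a word is $S(w)=\partial\ln P(w)$. Put $S_L=S(X_{1:L})$ and $S_0=0$. The Fisher information, the next-token score, and the *myopic information rate* of Ref. [1] are

$$
F_L=\langle S_L^2\rangle,\qquad \beta_L=S_L-S_{L-1},\qquad f_L=F_L-F_{L-1}=\langle\beta_L^2\rangle .
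$$

The *information rate* is $f=\lim F_L/L$, when this limit exists. The *myopic entropy rate* $h_L=\mathrm H[X_L\mid X_{1:L-1}]$ always decreases to the entropy rate $h$ [3].

Let $\rho(n)$ be the maximal correlation between square-integrable functions of $X_{\le0}$ and of $X_{\ge n}$. We call a process *mixing* if

$$
\sum_{k\ge0}\rho(2^k)<\infty. \tag{1}
$$

Every irreducible aperiodic finite hidden Markov model (HMM) qualifies.

For a function $g$ of $L$ consecutive symbols, let $g(t)$ be its value on the window ending at $t$. Ibragimov [4] showed that under (1) the limit

$$
\sigma^2(g)=\lim_{n\to\infty}\frac1n\operatorname{var}\sum_{t=1}^n g(t)
$$

exists, and that the central limit theorem holds with this variance. Define the *windowed information*

$$
G_L=\sup_g\big\{2\,\partial\langle g\rangle-\sigma^2(g)\big\}=\sup_g\frac{(\partial\langle g\rangle)^2}{\sigma^2(g)} . \tag{2}
$$

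Here $g$ ranges over functions of $L$ symbols and is held fixed under $\partial$.

This is the information per symbol in the $L$-gram counts. A smooth function of the $L$-gram frequencies is, to first order, a time average of some $g$. Consistent estimators of this kind therefore have asymptotic covariance at least $G_L^{-1}/n$ after $n$ symbols. The optimal method of moments attains this bound when $G_L$ is finite and nonsingular [5]. Next-token training with context $L-1$, which is Azzalini's likelihood of finite order [6], uses the estimating function $g=\beta_L$.

We compare three relaxation times:

$$
e^{-1/\tau_h}=\limsup_{L}(h_L-h)^{1/L},\quad
e^{-1/\tau_G}=\limsup_{L}(f-G_L)^{1/L},\quad
e^{-1/\tau_f}=\limsup_{L}|f_L-f|^{1/L}.
$$

## II. Preview of the results

The first result identifies the information rate without reference to any presentation of the process.

**Theorem 1.** *Suppose that $P_\theta$ is mixing and that the word probabilities are differentiable at $\theta$. Then $f=\lim F_L/L$ exists in $[0,\infty]$, and $G_L$ increases to $f$.*

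An edge-emitting HMM with $d$ states has labeled transition matrices $T_x$ and stationary distribution $\pi$. Its word probabilities are $P(w)=\pi T_w\mathbf 1$, where $T_w=T_{x_1}\cdots T_{x_L}$. A state-emitting HMM with transition matrix $M$ and emission matrix $O$ has $T_x=MD_x$, where $D_x=\operatorname{diag}O(\cdot,x)$. We call a model *positive* if every entry of every $T_x$ is positive. With $s_1\ge s_2$ the two largest singular values, set

$$
r_1=\lim_{L\to\infty}\Big(\sum_{|w|=L}s_2(T_w)\Big)^{1/L},\qquad
r_2=\lim_{L\to\infty}\Big(\sum_{|w|=L}\frac{s_2(T_w)^2}{s_1(T_w)}\Big)^{1/L}. \tag{3}
$$

These limits exist for positive models (Sec. V). Our main result says that learning and synchronization need asymptotically the same context.

**Theorem 2.** *Fix $d\ge2$ and $|\mathcal X|\ge2$. Consider the family of all positive edge-emitting HMMs with $d$ states, or of all positive state-emitting ones. Outside a closed null set of pairs $(\theta,\partial)$,*

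$$
\frac cL\,(h_L-h)\;\le\;f-G_L\;\le\;CL^3\,(h_L-h)\qquad\text{for all }L\ge1 .
$$

*In particular, $\tau_G=\tau_h=-1/\ln r_2\in(0,\infty)$. The choice $g=\beta_L$ in (2) already achieves the upper bound.*

One direction of this law holds far beyond finite models. Call a family *regular* if its word probabilities are smooth, the set of allowed words does not depend on $\theta$, and

$$
\Big\|\frac{\partial^kP(X_{1:L})}{P(X_{1:L})}\Big\|_{L^q}\le C_{k,q}\,L^{k/2} \tag{4}
$$

for all $k$, all finite $q$ and all directions, locally uniformly in $\theta$. This says that the likelihood varies on the usual scale $L^{-1/2}$. It holds for every smoothly parametrized irreducible finite HMM with a fixed pattern of zeros (Sec. IV).

**Theorem 3.** *For almost every parameter of a regular family, the following hold in every direction.*

*(a) If $\tau_h<\infty$, then $f_L$ converges and $\tau_f\le2\tau_h$.*

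*(b) If the process is mixing and $\tau_h<\infty$, then $\tau_G\le\tau_h$. The choice $g=\beta_L$ achieves this bound.*

*(c) If the process is mixing and $h_L-h=O(L^{-\alpha})$ with $\alpha>1$, then $f-G_L\le L^{1-\alpha+o(1)}$.*

All three bounds are sharp. Theorem 2 shows this for (b), and Appendix D shows it for (c). The next theorem does so for (a).

**Theorem 4.** *Consider a positive state-emitting HMM with $d\ge2$ states, with $M$ invertible and $O$ of rank $d$. Suppose that $d=2$, or that all $2\times2$ minors of $M$ are nonnegative. Treat $M$ and $O$ as unknown, and let $\tau_f$ refer to the full information matrix. Then*

$$
\tau_f=-1/\ln r_1,\qquad \tau_h=-1/\ln r_2,\qquad\text{and}\qquad \tau_h<\tau_f\le2\tau_h .
$$

*Among two-state binary models, $\tau_f/\tau_h$ takes every value in $(1,2)$.*

Theorem 4 leaves the operator formula of Ref. [1] intact. Two sequences can be matrix elements of powers of the same operator and still decay at different rates.

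The existence of $f$ was known for finite Markov order [2] and for HMMs under forgetting assumptions [7,8]. Recent work on estimating $f$ from simulations assumes finite memory [9]. Estimators built from blocks or finitely many moments have been studied extensively, including their approach to efficiency as the blocks grow [6,10–13]. On the prediction side, bounds on $h_L-h$ and related losses appear in Refs. [14–17]. We know of no earlier result that determines the exponential rate of the efficiency loss for general HMMs, or that bounds this loss by the entropy penalty.

Sections III and IV prove Theorems 1 and 3. Sections V and VI prove Theorem 2, and Sec. VII proves Theorem 4. Section VIII gives two examples, one of which refutes the cryptic-order conjectures of Ref. [1].

## III. The information rate of a mixing process

Overlapping windows can inflate a variance by about a factor of $L$, but no more. Appendix A proves the following statement by the standard doubling argument for mixing sequences.

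**Lemma 1.** *For a mixing process there are constants $K(m)$, tending to $1$ as $m\to\infty$, such that every function $g$ of $L$ symbols satisfies*

$$
\sigma^2(g)\le K(m)(L+m)\operatorname{var}g,\qquad \operatorname{var}\sum_{t=1}^ng(t)\le CnL\operatorname{var}g
$$

*for all $m,n\ge1$.*

**Proof of Theorem 1.** If the window of $g(t)$ lies in $1,\dots,n$, stationarity gives $\operatorname{cov}(S_n,g(t))=\partial\langle g\rangle$. Hence

$$
0\le\operatorname{var}\Big(S_n-\sum_{t=L}^ng(t)\Big)=F_n-2(n-L+1)\,\partial\langle g\rangle+\operatorname{var}\sum_{t=L}^ng(t). \tag{5}
$$

Dividing by $n$ shows that $\liminf F_n/n\ge G_L$ for every $L$.

Conversely, insert $g=S_L/[K(m)(L+m)]$ into (2). Lemma 1 gives

$$
G_L\ge\frac{F_L}{K(m)(L+m)} .
$$

The sequence $G_L$ is nondecreasing. Letting $L\to\infty$ and then $m\to\infty$ gives $\lim G_L\ge\limsup F_L/L$. ∎

When $f<\infty$, Eq. (5) turns the missing information into a squared distance:

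$$
f-G_L=\inf_gD(g),\qquad D(g):=\lim_{n\to\infty}\frac1n\operatorname{var}\Big(S_n-\sum_{t=L}^ng(t)\Big)=f-2\,\partial\langle g\rangle+\sigma^2(g). \tag{6}
$$

The triangle inequality gives $|D(g)^{1/2}-D(g')^{1/2}|\le\sigma(g-g')\le D(g)^{1/2}+D(g')^{1/2}$.

Let $\gamma_\ell(t)=\beta_{\ell+1}(t)-\beta_\ell(t)$ be the change in the next-token score caused by one more symbol of context. Since $S_n=\sum_{t\le n}\beta_t(t)$,

$$
S_n-\sum_{t=L}^n\beta_L(t)=S_{L-1}+\sum_{\ell=L}^{n-1}\sum_{t=\ell+1}^n\gamma_\ell(t).
$$

The second bound of Lemma 1 then yields

$$
f-G_L\le D(\beta_L)\le C\Big(\sum_{\ell\ge L}\sqrt\ell\,\|\gamma_\ell\|\Big)^2. \tag{7}
$$

On the other hand, if $\sum\|\gamma_\ell\|<\infty$, then $\beta_L(0)$ converges in $L^2$. So $f_L=\|\beta_L\|^2$ converges, with or without mixing, and

$$
|f_L-f|\le C\sum_{\ell\ge L}\|\gamma_\ell\|. \tag{8}
$$

The bound (7) is quadratic in $\gamma$, while (8) is linear. This is the origin of the factor of two.

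## IV. Entropy bounds the loss of information

We first note two properties of regularity. The ratios $\partial^kP/P$ and the derivatives $\partial^k\ln P$ are polynomials in one another, homogeneous in the total order of differentiation. By Hölder's inequality, (4) is thus equivalent to the same bounds on $\partial^k\ln P$. Also, (4) survives the discarding of data, because $\partial^kP/P$ is then replaced by a conditional expectation.

Now take an irreducible finite HMM with fixed zeros, and the joint log-likelihood of its states and symbols. The first derivative is a martingale with bounded increments, so it is $O(\sqrt L)$ in every $L^q$. Each higher derivative is $O(L)$. Discarding the states shows that the family is regular.

A small smooth function has a small derivative at most points. We need the following version of this fact, which is proved in Appendix B. It is related to the higher-order Glaeser inequalities of Ghisi and Gobbino [18].

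**Lemma 2.** *Let $k\ge3$. Let $\zeta_1,\zeta_2,\dots$ be $C^k$ maps from $[0,1]$ to Euclidean spaces, with $\|\zeta_j\|\le1$ and $\|\zeta_j^{(k)}\|\le M_j$, where $M_j\ge1$. For almost every $t$ there is a constant $C(t)$ such that*

$$
\|\zeta_j'(t)\|\le C(t)\,j^2M_j^{1/k}\,\|\zeta_j(t)\|^{1-2/k}\qquad\text{for all }j .
$$

For adjacent blocks $U,W,V$ of lengths $m,\ell,m$, define

$$
\Gamma_{\ell,m}=S(UWV)-S(UW)-S(WV)+S(W).
$$

Then $\gamma_\ell=\Gamma_{\ell-1,1}$. The entropic counterpart is

$$
\mathrm I[U;V\mid W]=\sum_{i=1}^m(h_{\ell+i}-h_{\ell+m+i})\le m\,(h_{\ell+1}-h). \tag{9}
$$

**Lemma 3.** *Fix a regular family and a sequence of lengths $(\ell_j,m_j)$, and put $n_j=\ell_j+2m_j$. For almost every $\theta$ and every $k\ge3$, there is a constant $C$ such that*

$$
\|\Gamma_{\ell_j,m_j}\|\le Cj^2\sqrt{n_j}\;\big[m_j(h_{\ell_j+1}-h)\big]^{1/2-1/k}\qquad\text{for all }j .
$$

**Proof.** Drop the index $j$. Let $Q(uwv)=P(uw)P(wv)/P(w)$, and let $\zeta=(\sqrt P-\sqrt Q)/2$, a vector indexed by words of length $n$. Relative entropy dominates squared Hellinger distance, so $4\|\zeta\|^2\le\mathrm I[U;V\mid W]$. Also $\|\zeta\|\le1$.

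The blocks $UW$, $WV$ and $W$ have the same laws under $Q$ as under $P$. Thus $\partial^i\ln Q$ is $O(n^{i/2})$ in every $L^q$, under both measures. It follows that $\|\partial^k\zeta\|\le Cn^{k/2}$.

Direct differentiation gives

$$
\sqrt P\,\Gamma=4\,\partial\zeta-2\zeta\,\partial\ln Q .
$$

Since $\zeta^2\le P+Q$, Hölder's inequality gives $\|\zeta\,\partial\ln Q\|\le C\sqrt n\,\|\zeta\|^{1-2/k}$. To bound $\partial\zeta$, apply Lemma 2 on segments parallel to the chosen direction and use Fubini's theorem. Equation (9) completes the estimate. Since $\Gamma$ is linear in the direction, the exceptional sets for the coordinate directions suffice. ∎

**Proof of Theorem 3.** Regularity gives $F_L\le CL$, so $f$ is finite whenever it exists.

Take $(\ell_j,m_j)=(j-1,1)$ in Lemma 3. Then $\|\gamma_\ell\|\le C\ell^{5/2}(h_\ell-h)^{1/2-1/k}$ for each $k$. Therefore $\limsup\|\gamma_\ell\|^{1/\ell}\le e^{-1/(2\tau_h)}$. Parts (a) and (b) follow from (8) and (7).

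For (c), let $L=2^j$ and $g_L=(S_{2L}-S_L)/L$. Shifting a summand in time does not change $\sigma$. Up to such shifts,

$$
g_{2L}-g_L=\frac{S_{4L}-3S_{2L}+2S_L}{2L}=\frac{\Gamma_{2L,L}+2\Gamma_{L,L}}{2L}.
$$

Lemmas 1 and 3 therefore give

$$
\sigma(g_{2L}-g_L)\le Cj^2L^{(1-\alpha)(1/2-1/k)}. \tag{10}
$$

By (6) and Lemma 1,

$$
D(S_L/L)\le f-\frac{2F_L}L+\frac{K(m)(L+m)F_L}{L^2}.
$$

Letting $L\to\infty$ and then $m\to\infty$ shows that $D(S_L/L)\to0$. Since $g_L=2\,(S_{2L}/2L)-S_L/L$ is an affine combination, $D(g_L)\to0$ as well.

Summing (10) over all dyadic scales from $L$ upward now bounds $D(g_L)^{1/2}$. As $k$ is arbitrary, $f-G_{2L}\le L^{1-\alpha+o(1)}$. Monotonicity of $G_L$ covers the remaining lengths. ∎

## V. Hidden Markov models and singular values

Through Sec. VII the HMM is positive. Changing the first or last state of a path changes its weight by a bounded factor. Hence, for nonempty $w$, every entry of $T_w$ is $\asymp P(w)$. It follows that $P(uv)\asymp P(u)P(v)$. We also have $|S(w)|\le C|w|$.

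As in Atar and Zeitouni's work on filter stability [19], we measure memory with the exterior square $\wedge^2T_w$, the matrix of $2\times2$ minors. It is multiplicative, has norm $s_1s_2$, and satisfies

$$
(\eta\wedge\eta')(\wedge^2T_w)(\xi\wedge\xi')=(\eta T_w\xi)(\eta'T_w\xi')-(\eta T_w\xi')(\eta'T_w\xi)
$$

for row vectors $\eta,\eta'$ and column vectors $\xi,\xi'$. Define

$$
\delta_w=\frac{\|\wedge^2T_w\|}{P(w)^2}\asymp\frac{s_2(T_w)}{s_1(T_w)},\qquad A^{(p)}_L=\sum_{|w|=L}P(w)\,\delta_w^p,\qquad A_L=A_L^{(2)} .
$$

Birkhoff's contraction theorem [20] says that the cross ratios of the entries of $T_w$ are $1+O(\kappa^{|w|})$ for some $\kappa\in(0,1)$. Thus, locally uniformly in $\theta$,

$$
\delta_w\le C\kappa^{|w|},\qquad\delta_{uv}\le C\delta_u\delta_v,\qquad A^{(p)}_{i+j}\le CA_i^{(p)}A_j^{(p)}. \tag{11}
$$

By submultiplicativity, $\lim(A_L^{(p)})^{1/L}$ exists. For $p=1,2$ it is the rate $r_p$ of (3). The Cauchy–Schwarz inequality and (11) give

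$$
r_1^2\le r_2\le\kappa r_1,\qquad r_1\le\kappa. \tag{12}
$$

Let $\eta^{(w)}=\pi T_w/P(w)$ be the belief state. Let $\delta_w^*=\sum\delta_{w'}\delta_{w''}$, summed over the $|w|$ ways of writing $w=w'aw''$ with $a$ a symbol. Call the model *minimal* if the vectors $\pi T_u$ span $\mathbb R^d$, and so do the vectors $T_v\mathbf 1$.

**Lemma 4.** *For symbols $a,a'$ and a nonempty word $w$,*

$$
\|\eta^{(aw)}-\eta^{(w)}\|\le C\delta_w,\qquad
\|\partial\eta^{(aw)}-\partial\eta^{(w)}\|+|\gamma_{|w|+1}(awa')|\le C\delta_w^*\le C|w|\kappa^{|w|}. \tag{13}
$$

*If the model is minimal, then $h_{L+1}-h\asymp A_L$.*

**Proof.** For any column vector $\xi$,

$$
(\eta^{(aw)}-\eta^{(w)})\,\xi=\frac{(\pi T_a\wedge\pi)(\wedge^2T_w)(\xi\wedge\mathbf 1)}{P(aw)P(w)} . \tag{14}
$$

This gives the first bound. The product rule gives $\|\partial\wedge^2T_w\|\le CP(w)^2\delta_w^*$. Differentiating the other factors of (14) contributes $O(|w|\delta_w)$, which is $O(\delta_w^*)$ by (11). This proves the bound on the derivatives of the beliefs.

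Telescoping shows that $\partial\eta^{(w)}$ is uniformly bounded. The probability $P(a'\mid w)=\eta^{(w)}T_{a'}\mathbf 1$ is bounded below, so the bound on $\gamma$ follows.

Next, $h_{\ell+1}-h_{\ell+2}$ is the mean relative entropy between $P(\cdot\mid aw)$ and $P(\cdot\mid w)$, where $|w|=\ell$. By (13) it is at most $CA_\ell$. Summing over $\ell\ge L$ and using (11) gives $h_{L+1}-h\le CA_L$.

For the converse, note that $\pi T_u=\sum_a\pi T_{au}$ and $T_v\mathbf 1=\sum_aT_{va}\mathbf 1$. So in a minimal model, the words of one fixed length $m$ supply both spanning sets. For such words,

$$
P(u,v\mid w)-P(u\mid w)P(v\mid w)=\frac{\pi T_u\,C_w\,T_v\mathbf 1}{P(w)},\qquad C_w=T_w-\frac{T_w\mathbf 1\,\pi T_w}{P(w)} .
$$

The subtracted matrix has rank one, so $\|C_w\|\ge s_2(T_w)\asymp P(w)\delta_w$. Pinsker's inequality gives $\mathrm I[U;V\mid W]\ge cA_L$. Equation (9) finishes the proof. ∎

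We can now specify the generic set in Theorem 2. We require two symbols $x,y$ with the following properties.

- **(G1)** The eigenvalues $\lambda_1,\dots,\lambda_d$ of $T_x$ have distinct nonzero products $\lambda_i\lambda_j$, $i\le j$.
- **(G2)** The numbers $\partial\lambda_i/\lambda_i$ are distinct.
- **(G3)** The left and right Perron vectors $\mu,\nu$ of $T_y$ are cyclic for $T_x$. That is, $(\mu T_x^n)_{0\le n<d}$ and $(T_x^n\nu)_{0\le n<d}$ are bases.
- **(G4)** The matrices $\wedge^2T_w$ span the full matrix algebra on $\wedge^2\mathbb R^d$.

Appendix C shows that these conditions hold outside a closed null set in both families. Condition (G3) implies minimality, because $\mu$ and $\nu$ are limits of multiples of $\pi T_y^n$ and $T_y^n\mathbf 1$. Since $T_x$ is invertible, $\delta_{wx}\ge c\delta_w$, so $A_{L+1}\asymp A_L$. Consequently

$$
h_L-h\asymp A_L,\qquad A_L\ge c_0^L\quad\text{for some }c_0>0. \tag{15}
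$$

**Proof of the upper bound in Theorem 2.** By (G4), some finite set of words $z$ satisfies

$$
\sum_z\|B(\wedge^2T_z)B'\|^2\ge c\|B\|^2\|B'\|^2
$$

for all matrices $B,B'$. Thus $\sum_z\delta_{uzv}^2\ge c\,\delta_u^2\delta_v^2$. Averaging over $u,v$ and using (11) gives $A_iA_j\le CA_{i+j}$. By (13) and the Cauchy–Schwarz inequality, for $\ell\ge2$,

$$
\|\gamma_\ell\|^2\le C\ell\sum_{i+j=\ell-2}A_iA_j\le C\ell^2A_\ell .
$$

The final bound also holds for $\ell=1$ after adjusting $C$. Since $A_\ell\le CA_L\kappa^{2(\ell-L)}$, Eq. (7) gives $D(\beta_L)\le CL^3A_L$. Now apply (15). ∎

## VI. No windowed statistic does better

Consider a word $uwv$ with $|w|=L$. No window of length $L$ meets both $u$ and $v$. Any sum of window functions is therefore a function of $u$ plus a function of $v$, once everything else is fixed. We show that the score stays at distance $c\delta_w$ from all such sums.

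The difficulty is that the score contains $\partial T_w$, which could cause cancellations. The following argument eliminates that matrix exactly.

**Lemma 5.** *Assume (G1)–(G3), and let $N=d^2$. There are $m\ge1$ and $c>0$ with the following property. If $z^-$ ends with $y^m$ and $z^+$ begins with $y^m$, then*

$$
\max_{u,v\in\mathcal X^N}\big|S(z^-uwvz^+)+\phi(u)+\chi(v)\big|\ge c\,\delta_w
$$

*for every nonempty word $w$ and all functions $\phi,\chi$.*

**Proof.** Use the words $u_n=y^{N-n}x^n$ for $0\le n<N$, and $v_j=x^jy^{N-j}$ for $0\le j<d$. Put

$$
\eta_n=\eta^{(z^-y^{N-n})}T_x^n,\qquad \xi_j=T_x^j\,\frac{T_{y^{N-j}z^+}\mathbf 1}{P(y^{N-j}z^+)} .
$$

The scores of the two normalizing factors can be absorbed into $\phi$ and $\chi$. The quantity to be bounded then becomes

$$
e_{nj}=\partial\ln(\eta_nT_w\xi_j)+\phi_n+\chi_j .
$$

Suppose that real coefficients $k_n$ satisfy $\sum_nk_n\,\eta_n\otimes\eta_n=0$. Then

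$$
\sum_nk_n(\eta_nT_w\xi_i)(\eta_nT_w\xi_j)(e_{ni}-e_{nj})
=\Big(\sum_nk_n\,\partial\eta_n\wedge\eta_n\Big)(\wedge^2T_w)(\xi_i\wedge\xi_j). \tag{16}
$$

To see this, expand the derivative on the left. The terms $\phi_n$ cancel. Every remaining term without $\partial\eta_n$ is a quadratic form in $\eta_n$ whose coefficients do not depend on $n$, so it sums to zero. The terms with $\partial\eta_n$ give the right side.

We claim that for large $m$ the linear map

$$
k\longmapsto\Big(\sum_nk_n\,\eta_n\otimes\eta_n,\ \sum_nk_n\,\partial\eta_n\wedge\eta_n\Big)\in\operatorname{Sym}^2\mathbb R^d\oplus\wedge^2\mathbb R^d \tag{17}
$$

has an inverse that is bounded uniformly in $z^-$.

Normalize $\mu\mathbf 1=1$. Telescoping (13) shows that, as $m\to\infty$, the belief $\eta^{(z^-y^{N-n})}$ and its derivative converge to $\mu$ and $\partial\mu$, uniformly in $z^-$. So it suffices to prove invertibility when $\eta_n=\mu T_x^n$.

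Write $\mu=\sum_i\mu_i$ with $\mu_iT_x=\lambda_i\mu_i$. By (G1) the $\mu_i$ depend smoothly on $\theta$, and by (G3) they form a basis of $\mathbb C^d$. Set

$$
p_{ij}=\sum_nk_n(\lambda_i\lambda_j)^n,\qquad p'_{ij}=\sum_nk_n\,n(\lambda_i\lambda_j)^n .
$$

The two components of (17) are

$$
\sum_{i,j}p_{ij}\,\mu_i\otimes\mu_j
\qquad\text{and}\qquad
\sum_{i<j}p'_{ij}\Big(\frac{\partial\lambda_i}{\lambda_i}-\frac{\partial\lambda_j}{\lambda_j}\Big)\mu_i\wedge\mu_j+\sum_{i,j}p_{ij}\,\partial\mu_i\wedge\mu_j .
$$

If both vanish, then $p_{ij}=0$ for $i\le j$. By (G2), also $p'_{ij}=0$ for $i<j$. By (G1), the polynomial $\sum_nk_nt^n$ then has at least $d(d+1)/2+d(d-1)/2=N$ roots, counted with multiplicity. Its degree is less than $N$, so $k=0$. The domain and target of (17) both have dimension $N$, which proves the claim.

Similarly, the Perron–Frobenius theorem gives $\xi_j\to T_x^j\nu$ uniformly in $z^+$, where $\pi\nu=1$. By (G3), for large $m$ the $\xi_j$ form a uniformly well-conditioned basis.

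Fix such an $m$. For any unit vector $\omega\in\wedge^2\mathbb R^d$, choose the bounded $k$ that (17) sends to $(0,\omega)$. Since $\eta_nT_w\xi_j\asymp P(w)$, Eq. (16) gives

$$
|\omega\,(\wedge^2T_w)(\xi_i\wedge\xi_j)|\le CP(w)^2\max|e| .
$$

Maximizing over $\omega,i,j$ gives $\delta_w\le C\max|e|$. ∎

The next lemma shows that such a local discrepancy cannot cancel along a long sequence.

**Lemma 6.** *Let $\psi$ be a function of $R$ symbols, and let $1\le B\le R$. For a word $z$, let $\Psi(z)$ be the sum of $\psi$ over all windows of length $R$ in $z$. Then*

$$
\sigma^2(\psi)\ge\frac cR\sum_{z^-,z^+\in\mathcal X^R}P(z^-)P(z^+)\,\min_{s\in\mathbb R}\sum_{b\in\mathcal X^B}P(b)\big(\Psi(z^-bz^+)-s\big)^2 .
$$

**Proof.** Tile a long interval with alternating separators of length $R$ and blocks of length $B$. Condition on all symbols in the separators, and on the hidden states at both ends of each block.

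The blocks are then independent. A block with end states $i,j$ equals $b$ with probability $T_b(i,j)/\sum_{b'}T_{b'}(i,j)\ge cP(b)$.

No window meets two blocks. So, up to a conditionally constant term, $\sum_t\psi(t)$ is the sum over blocks of $\Psi(z^-bz^+)$, where $z^\pm$ are the adjacent separators. Its conditional variance is the sum of the block variances.

A pair of adjacent separators has probability at least $cP(z^-)P(z^+)$, and the density of blocks is at least $1/(2R)$. The claim follows because variance dominates mean conditional variance. ∎

**Proof of the lower bound in Theorem 2.** Let $L$ be large, and let $g$ be any function of $L$ symbols. Put $R=JL$, where the integer $J\ge2$ is chosen below. Apply Lemma 6 to $\psi=\beta_R-g$, with $B=L+2N$ and $b=uwv$.

By (13), extending the context of $\beta_R$ changes it by $O(R\kappa^R)$. Moreover, no window of $g$ meets both $u$ and $v$. So for fixed $z^\pm$ and $w$,

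$$
\Psi(z^-uwvz^+)-s=S(z^-uwvz^+)+\phi(u)+\chi(v)+O(R^2\kappa^R)
$$

for some $\phi,\chi$. The error is uniform in $g$.

Keep only the separators allowed in Lemma 5. Their total weight is the constant $P(y^m)^2$. Since $P(uwv)\ge cP(w)$, Lemmas 5 and 6 give

$$
\sigma^2(\beta_R-g)\ge\frac cR\,A_L-CR^3\kappa^{2R}.
$$

Equations (7) and (13) give $D(\beta_R)\le CR^3\kappa^{2R}$. Since $\sigma^2(\beta_R-g)\le2D(g)+2D(\beta_R)$, we obtain

$$
D(g)\ge\frac c{JL}\,A_L-C(JL)^3\kappa^{2JL}.
$$

Choose $J$ with $\kappa^{2J}<c_0$. By (15), the last term is then negligible. Taking the infimum over $g$ in (6) gives $f-G_L\ge c(h_L-h)/L$ for large $L$. Since $G_L$ is nondecreasing, decreasing $c$ covers all $L$. Finally, (15) identifies the common exponential rate as $r_2\in(0,1)$. ∎

## VII. Isolated sequences relax more slowly

A Gaussian calculation suggests why $f_L$ behaves differently. Consider estimating the mean of a stationary Gaussian process with partial autocorrelations $\alpha_L$. The Szegő recursion [21] gives

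$$
\frac{f_{L+1}}{f_L}=\frac{1-\alpha_L}{1+\alpha_L},\qquad h_L-h_{L+1}=-\tfrac12\ln(1-\alpha_L^2).
$$

Information responds to residual memory at first order, and entropy at second order. We now find a parameter of an HMM that plays the role of the mean.

**Proof of Theorem 4.** The vectors $\pi D_x$ and $MD_x\mathbf 1$ each span $\mathbb R^d$, so the model is minimal. Lemma 4 gives $e^{-1/\tau_h}=r_2$. The $T_x$ are invertible, so $r_2>0$. By (12), the inequalities in the theorem will follow once we show that $e^{-1/\tau_f}=r_1$.

*Upper bound.* By (13), the functions $\beta_L$ are uniformly bounded. So in every direction

$$
|f_{L+1}-f_L|\le C\langle|\gamma_L|\rangle\le C\sum_{i+j=L-2}A_i^{(1)}A_j^{(1)} .
$$

Hence $e^{-1/\tau_f}\le r_1$.

*A slow direction.* Since $O$ has rank $d$, we can choose $g:\mathcal X\to\mathbb R$ so that $\bar g=Og$ is strictly increasing in the state and $\pi\bar g=0$. Put $n_t(i)=\sum_xO(i,x)e^{tg(x)}$. Let $\Lambda_t,l_t,v_t$ be the Perron eigenvalue and the left and right Perron vectors of $M\operatorname{diag}(n_t)$, normalized smoothly with $l_tv_t=1$ and $v_0=\mathbf 1$. Then

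$$
M_t(i,j)=\frac{M(i,j)\,n_t(j)\,v_t(j)}{\Lambda_t\,v_t(i)},\qquad O_t(i,x)=\frac{O(i,x)\,e^{tg(x)}}{n_t(i)}
$$

is a smooth curve of state-emitting HMMs through the given model. Its stationary distribution is $l_t(i)v_t(i)$. Writing $Z_k$ for the hidden states, the joint likelihood is

$$
l_t(Z_0)\,v_t(Z_L)\,\Lambda_t^{-L}\prod_{k=1}^LM(Z_{k-1},Z_k)\,O(Z_k,X_k)\,e^{tg(X_k)} .
$$

At $t=0$ we have $\partial\Lambda=\pi\bar g=0$. So the joint score is $a(Z_0)+\sum_kg(X_k)+b(Z_L)$, where $a=\partial\ln l$ and $b=\partial\ln v$. Differentiating the eigenvector equations gives, up to additive constants,

$$
a=\sum_{k\ge0}\widetilde M^k\bar g,\qquad b=\sum_{k\ge1}M^k\bar g,\qquad\widetilde M(i,j)=\frac{\pi_jM(j,i)}{\pi_i}.
$$

The joint process is a stationary Markov chain, so its Fisher information is affine in $L$. The observed score is the conditional expectation of the joint score. The missing-information identity [22] therefore reads

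$$
F_L=(\text{affine in }L)-\big\langle\operatorname{var}\big(a(Z_0)+b(Z_L)\mid X_{1:L}\big)\big\rangle .
$$

Successive values of $\langle\operatorname{var}(b(Z_L)\mid X_{1:L})\rangle$ differ by the mean square change in $\eta^{(w)}b$ when one symbol is prepended to $w$. By (13), this is $O(A_L)$. The mirror image of (14) gives the same bound for $a(Z_0)$. Summing the tails with (11), we find

$$
F_L=Lf+\epsilon-2\big\langle\operatorname{cov}\big(a(Z_0),b(Z_L)\mid X_{1:L}\big)\big\rangle+O(A_L) \tag{18}
$$

for a constant $\epsilon$. The covariance is explicit:

$$
\operatorname{cov}\big(a(Z_0),b(Z_L)\mid w\big)=\frac1{P(w)^2}\sum_{i<j}\sum_{i'<j'}\pi_i\pi_j\,(\wedge^2T_w)_{ij,i'j'}\,(a_j-a_i)(b_{j'}-b_{i'}). \tag{19}
$$

Suppose first that the minors of $M$ are nonnegative. We use a standard identity from total positivity [23]:

$$
(M\phi)_j-(M\phi)_i=\sum_{i'<j'}(\wedge^2M)_{ij,i'j'}(\phi_{j'}-\phi_{i'}),\qquad i<j .
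$$

No row of $\wedge^2M$ vanishes, so $M$ preserves strictly increasing functions. The same holds for $\widetilde M$. Hence $a$ and $b$ are strictly increasing. All entries of $\wedge^2T_w$ are nonnegative, so (19) is $\asymp\delta_w$.

If instead $d=2$, put $\lambda=\det M\ne0$. Then $a=\bar g/(1-\lambda)$ and $b=\lambda\bar g/(1-\lambda)$. The single term of (19) has size $\asymp\delta_w$, and its sign depends only on $L$.

In both cases the mean covariance has absolute value $\asymp A_L^{(1)}$. It dominates the error in (18), because $A_L\le C\kappa^LA_L^{(1)}$. Thus, for large $L$,

$$
\Big|\sum_{\ell>L}(f_\ell-f)\Big|=|F_L-Lf-\epsilon|\asymp A_L^{(1)} .
$$

This forces $e^{-1/\tau_f}\ge r_1$.

*All ratios occur.* Evaluate the two-state binary family at its symmetric points, with switching probability $p$ and error probability $q$, both in $(0,\frac12)$. Put $\lambda=1-2p$ and $s=q(1-q)$. Then

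$$
A_L^{(k)}=(\lambda s)^{kL}\sum_{|w|=L}P(w)^{1-2k}.
$$

Changing all matrix entries by factors within $e^{\pm t}$ changes $P(w)$ by a factor within $e^{\pm tL}$. So $r_1$ and $r_2$ are continuous in $(p,q)$, including at $q=\frac12$. There $P(w)=2^{-L}$ and $r_k=\lambda^k$. Hence $\tau_f/\tau_h=\ln r_2/\ln r_1\to2$ as $q\to\frac12$.

Now fix $q$ and let $p\to0$. The two constant hidden paths give $P(w)\ge(1-p)^Ls^{L/2}$. Therefore $r_2\le r_1\le2\sqrt s<1$.

For a block $z$ with $n$ zeros and $n$ ones, $T_z\to s^nI$ as $p\to0$. Restricting the sum to concatenations of such blocks gives

$$
\liminf_{p\to0}r_2\ge\binom{2n}n^{1/(2n)}\sqrt s .
$$

Letting $n\to\infty$ shows that both rates tend to $2\sqrt s$, so the ratio tends to $1$. Continuity supplies every intermediate value. ∎

Along the slow direction, $S_L=\sum_kg(X_k)+O(1)$. So $G_1=f$, and single-symbol counts already carry the full information rate. The slow relaxation of $f_L$ comes from the covariance between the two ends of an isolated sequence.

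## VIII. Structural memory and cryptic order

### A. Memory that carries no information

The lower bound of Theorem 2 needs some hypothesis on the model. The Even process of Ref. [1] concatenates the blocks $0$ and $11$ with probabilities $1-p$ and $p$. The score of a word with $n_0$ zeros and $n_1$ ones is

$$
\frac{n_1}{2p}-\frac{n_0}{1-p}+O(1).
$$

Thus $G_1=f$, although $h_L>h$ for every $L$. The long memory of this process lies in its forbidden words, which do not depend on $p$.

### B. Cryptic order does not control saturation

The cryptic order $\mathscr K$ is the least $k$ for which $X_{1:\infty}$ determines the causal state after $k$ symbols. Reference [1] conjectures that $f_L=f$ for all $L>\mathscr K$ whenever the Markov order is finite. It also proposes two extensions of this conjecture to infinite Markov order.

Fix $m\ge1$. Concatenate independent blocks $a1^{m-1}a'$ and $b1^{m-1}b'$, with probabilities $p$ and $1-p$ and a uniformly random phase. The Markov order is $m$. The position and type of the first primed symbol determine the initial causal state, so $\mathscr K=0$.

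Each block whose type is visible contributes an independent Bernoulli score. The two labels of a block are $m$ positions apart. So the mean number of blocks with visible type in $L$ symbols is $[2L-(L-m)_+]/(m+1)$. Therefore

$$
f=\frac1{(m+1)p(1-p)},\qquad f_L=\begin{cases}2f,&L\le m,\\ f,&L>m.\end{cases}
$$

The ephemeral contribution lasts for the full Markov order, even though the cryptic order is zero. This refutes the conjecture and both of its extensions.

## IX. Conclusion

Learning and synchronization share a timescale when learning is measured by the information in sliding windows. For generic positive HMMs, that timescale is $-1/\ln r_2$. Next-token training attains it, and no other window statistic has a better exponent. The information in isolated sequences has a different timescale, which can be up to twice as long.

Two questions remain open. We have not classified the patterns of zeros for which $\tau_G=\tau_h$. We have also not shown that $\tau_f\ge\tau_h$ for generic positive models outside the class of Theorem 4.

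## Appendix A: Variance of overlapping windows

We prove Lemma 1. Normalize $g$ to have mean zero and variance one. Put $Y_j=g(j(L+m))$ and

$$
v_k=2^{-k/2}\|Y_1+\dots+Y_{2^k}\| .
$$

Consecutive windows are at least $m$ apart, so $v_{k+1}\le(1+\rho(m))^{1/2}v_k$.

Alternatively, shift the second half of the sum by $e_k=2^{\lfloor k/4\rfloor}$ terms. This changes the sum by at most $2e_k$ in norm, and it separates the halves by at least $e_k$. Hence

$$
v_{k+1}\le(1+\rho(e_k))^{1/2}v_k+2e_k\,2^{-(k+1)/2}.
$$

Use the first inequality for $k<k_0$ and the second for $k\ge k_0$. This gives

$$
\sup_kv_k\le\Big[(1+\rho(m))^{k_0/2}+\sum_{k\ge k_0}2e_k\,2^{-(k+1)/2}\Big]\prod_{k\ge k_0}(1+\rho(e_k))^{1/2}.
$$

The sum converges, and the product converges by (1). Let $K(m)^{1/2}$ be the infimum of the right side over $k_0$. It does not depend on $L$ or $g$. It tends to $1$ as $m\to\infty$, because $\rho(m)\to0$.

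A sum of $2^k(L+m)$ consecutive values $g(t)$ splits into $L+m$ residue classes, each of norm $2^{k/2}v_k$. The triangle inequality gives the first claim.

For the second claim take $m=1$. The binary expansion of $n$ gives $\|Y_1+\dots+Y_n\|\le C\sqrt n$ for all $n$. Split the sum into $L+1$ residue classes and apply the Cauchy–Schwarz inequality. ∎

## Appendix B: Derivatives of small functions

We prove Lemma 2. First let $p$ be a vector polynomial of degree less than $k$. Its values lie in a space of dimension at most $k$, in which we choose orthonormal coordinates. If $\|p'(t)\|>A\|p(t)\|$, then some coordinate satisfies $|p_i'(t)|>A|p_i(t)|$. So $t$ lies within $k/A$ of a complex root of $p_i$. Therefore

$$
\big|\{t:\|p'(t)\|>A\|p(t)\|\}\big|\le2k^3/A. \tag{B1}
$$

For $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, put $r=(\varepsilon/M_j)^{1/k}$ and $A=2j^2\varepsilon^{-1/k}/r$. Define

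$$
E_{j,\varepsilon}=\{t:\|\zeta_j(t)\|\le\varepsilon,\ \|\zeta_j'(t)\|>A\varepsilon\}.
$$

Cover $[0,1]$ by at most $2/r$ intervals of length at most $r$. On each interval, a Taylor polynomial $p$ of degree less than $k$ satisfies

$$
\|\zeta_j-p\|\le\varepsilon,\qquad\|\zeta_j'-p'\|\le\varepsilon/r\le A\varepsilon/2 .
$$

On $E_{j,\varepsilon}$ we thus have $\|p'\|>(A/4)\|p\|$. By (B1), $|E_{j,\varepsilon}|\le8k^3\varepsilon^{1/k}/j^2$.

These measures are summable over $j$ and $\varepsilon$. So almost every $t$ lies in only finitely many of the sets. Fix such a $t$, and note that $A\varepsilon=2j^2M_j^{1/k}\varepsilon^{1-2/k}$.

If $\zeta_j(t)=0$, letting $\varepsilon\to0$ shows that $\zeta_j'(t)=0$. Otherwise choose $\varepsilon$ with $\varepsilon/2<\|\zeta_j(t)\|\le\varepsilon$. This gives the claimed bound for all but finitely many $j$, and $C(t)$ absorbs the rest. ∎

## Appendix C: Genericity

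Both parameter spaces are connected. Conditions (G1)–(G4) can each be certified by the nonvanishing of a real-analytic function of $(\theta,\partial)$:

- For (G1) and (G2), take the symmetric product of the relevant factors and differences, and clear denominators.
- For (G3), take the determinants of the two proposed bases.
- For (G4), take the determinant associated with a fixed list of words.

A nonzero analytic function has a closed null zero set. So it suffices to exhibit one state-emitting example, since such an example belongs to both families.

Take $M=I+\varepsilon Q$, where $Q$ has zero row sums and positive off-diagonal entries. Write $D_x=\operatorname{diag}(a_i)$ and $D_y=\operatorname{diag}(b_i)$. Choose these so that $b_1$ is the strictly largest $b_i$, the products $a_ia_j$ ($i\le j$) are distinct, and the products $(b_i/a_i)(b_j/a_j)$ ($i\le j$) are distinct. This is possible even if $b_i=1-a_i$. Choose a direction that changes only the emissions and makes the numbers $\partial a_i/a_i$ distinct.

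Conditions (G1) and (G2) hold for small $\varepsilon$ by continuity.

For (G3), we must show that $\mu$ and $\nu$ have nonzero overlap with each right and left eigenvector of $T_x$, respectively. The overlaps with the first eigenvectors tend to nonzero limits as $\varepsilon\to0$. For $j\ne1$, first-order perturbation theory gives the overlaps

$$
\varepsilon Q_{1j}\Delta_j+O(\varepsilon^2)\quad\text{and}\quad\varepsilon Q_{j1}\Delta_j+O(\varepsilon^2),\qquad
\Delta_j=\frac{b_1}{b_1-b_j}-\frac{a_1}{a_1-a_j},
$$

up to normalization. Here $\Delta_j\ne0$ because $b_j/a_j\ne b_1/a_1$.

For (G4), the span of the $\wedge^2T_w$ is a unital algebra, so it contains the inverses of its invertible elements. It therefore contains $\wedge^2(T_x^{-1}T_y)=\wedge^2(D_x^{-1}D_y)$, which is diagonal with distinct entries. Hence it contains all diagonal matrices, and then $\wedge^2M$. For small $\varepsilon>0$, every entry of $\wedge^2M$ joining two pairs with a common index is nonzero. These links connect all pairs, so the algebra contains every matrix unit. ∎

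## Appendix D: The power-law exponent is sharp

Fix $\alpha>1$ and let $\theta\in\mathbb R$. The lags $n$ range over powers of two. Let $p_n\propto n^{-\alpha/2}$ be a probability distribution on them, and put $a_n(\theta)=\frac12p_n\cos(\sqrt n\,\theta)$.

Let $X_t=(Y_t,\widetilde Y_t)$, where the $Y_t$ are independent fair signs. To produce $\widetilde Y_t$, draw a hidden lag $n$ from $(p_n)$ and multiply $Y_{t-n}$ by a fresh sign of mean $\frac12\cos(\sqrt n\,\theta)$. Given $Y$, the $\widetilde Y_t$ are then independent, with means

$$
\mu_t=\sum_na_nY_{t-n},\qquad|\mu_t|\le\tfrac12 .
$$

We show that this family is mixing and regular, that $h_L-h=O(L^{-\alpha})$, and that $f-G_L\ge L^{1-\alpha-o(1)}$ for almost every $\theta$.

*Mixing.* Let $\psi$ be a function of $X_{\ge r}$ with $r\ge1$. Condition on $Y_{>0}$ and on the lags and noise signs at times $\ge r$. Expand $\psi$ in products of the signs $Y_s$, $s\le0$. A coefficient vanishes unless all of its signs are copied at times $\ge r$. For a nonempty product, this event has probability at most $\sum_{n\ge r}p_n$. Apply the Cauchy–Schwarz inequality to the mean of each coefficient, and sum the squares. This gives

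$$
\operatorname{var}\langle\psi\mid X_{\le0}\rangle\le\langle\psi^2\rangle\sum_{n\ge r}p_n .
$$

Hence $\rho(r)^2\le Cr^{-\alpha/2}$.

*Entropy.* Predicting with only the lags $n<L$ gives $h_L-h\le C\sum_{n\ge L}a_n^2\le CL^{-\alpha}$.

*Regularity.* A lag $n\ge2L$ differs from every other lag by at least $L$. Within a window of length $L$, the sign $Y_{t-n}$ therefore occurs in only one factor of $\prod_t\frac12(1+\widetilde Y_t\mu_t)$, and it averages out. So deleting these lags from $\mu_t$ does not change the law of the window. After this deletion, $|\partial^k\mu_t|\le CL^{(k-1)/2}$, since $\alpha>1$.

Each $\partial^k\ln(1+\widetilde Y_t\mu_t)$ now equals $\widetilde Y_t\,\partial^k\mu_t/(1+\widetilde Y_t\mu_t)$ plus, for $k\ge2$, a term of size $O(L^{(k-2)/2})$. The leading terms are independent and centered given $Y$. So the sum over the window is $O(L^{k/2})$ in every $L^q$. Discarding the unobserved signs gives (4).

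*Missing information.* Let $L$ be a power of two, put $n=2L$, and define

$$
q=\frac{Y_{-n}\widetilde Y_0}{1+\widetilde Y_0\mu_0},
$$

with the parameter in $q$ held fixed. Then $|q|\le2$, and $q$ has mean zero given all observed signs except $\widetilde Y_0$. So its translates are uncorrelated, and $\sigma(q)\le2$.

Moreover, $q$ is uncorrelated with every translate of every function $g$ of $L$ symbols. This is immediate if the window misses time $0$. If the window contains time $0$, averaging over $\widetilde Y_0$ leaves $Y_{-n}$ times a function of the other signs in the window. Those signs are jointly independent of $Y_{-n}$.

For a power of two $R\ge n$, let $\mu^R$ keep only the lags at most $R$ in $\mu_0$, and let $q_R$ be the corresponding version of $q$. Then $|q_{2R}-q_R|\le CR^{-\alpha/2}$. Summing the second bound of Lemma 1 over dyadic scales gives

$$
\Big(\frac1N\operatorname{var}\sum_{t=1}^N(q-q_R)(t)\Big)^{1/2}\le CR^{(1-\alpha)/2}\qquad\text{for all }N .
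$$

Direct calculation gives

$$
|\partial\langle q_R\rangle|=\Big|\Big\langle\frac{Y_{-n}\,\partial\mu^R}{1-(\mu^R)^2}\Big\rangle\Big|\ge|\partial a_n|-C|a_n| .
$$

Indeed, the lag $n$ contributes at least $|\partial a_n|$ in absolute value. The other lags contribute $O(|a_n|)$, because flipping $Y_{-n}$ changes $\mu^R$ by $2|a_n|$ and $\sum_{n'}|\partial a_{n'}|<\infty$.

Apply the Cauchy–Schwarz inequality to $S_N-\sum_tg(t)$ and $\sum_tq_R(t)$. Divide by $N$, let $N\to\infty$, and then let $R\to\infty$. For every $g$ of $L$ symbols, this yields

$$
2D(g)^{1/2}\ge|\partial a_n|-C|a_n|\ge c\,n^{(1-\alpha)/2}\,|\sin(\sqrt n\,\theta)|-Cn^{-\alpha/2}.
$$

By the Borel–Cantelli lemma, for almost every $\theta$ we have $|\sin(\sqrt n\,\theta)|\ge(\ln n)^{-2}$ for all large powers of two $n$. Equation (6) and the monotonicity of $G_L$ give $f-G_L\ge L^{1-\alpha-o(1)}$. ∎

## References

[1] P. M. Riechers, Ultimate limit on learning non-Markovian behavior: Fisher information rate and excess information, arXiv:2310.03968 (2023).

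[2] M. Radaelli, G. T. Landi, K. Modi and F. C. Binder, Fisher information of correlated stochastic processes, *New J. Phys.* **25**, 053037 (2023).

[3] J. P. Crutchfield and D. P. Feldman, Regularities unseen, randomness observed: Levels of entropy convergence, *Chaos* **13**, 25 (2003).

[4] I. A. Ibragimov, A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.* **20**, 135 (1975).

[5] L. P. Hansen, Large sample properties of generalized method of moments estimators, *Econometrica* **50**, 1029 (1982).

[6] A. Azzalini, Maximum likelihood estimation of order $m$ for stationary stochastic processes, *Biometrika* **70**, 381 (1983).

[7] L. E. Baum and T. Petrie, Statistical inference for probabilistic functions of finite state Markov chains, *Ann. Math. Statist.* **37**, 1554 (1966).

[8] P. J. Bickel, Y. Ritov and T. Rydén, Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models, *Ann. Statist.* **26**, 1614 (1998).

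[9] Y. Shi and C. R. Rojas, Universal estimation of the Fisher information for processes with memory, arXiv:2609.14582 (2026).

[10] T. Rydén, Consistent and asymptotically normal parameter estimates for hidden Markov models, *Ann. Statist.* **22**, 1884 (1994).

[11] A. R. Gallant and J. R. Long, Estimating stochastic differential equations efficiently by minimum chi-squared, *Biometrika* **84**, 125 (1997).

[12] C. Andrieu, A. Doucet and V. B. Tadić, On-line parameter estimation in general state-space models, *Proc. 44th IEEE Conference on Decision and Control* (2005).

[13] M. Hayashi, Information geometry approach to parameter estimation in hidden Markov models, arXiv:1705.06040 (2017).

[14] J. J. Birch, Approximations for the entropy for functions of Markov chains, *Ann. Math. Statist.* **33**, 930 (1962).

[15] N. F. Travers, Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition, arXiv:1211.6181 (2012).

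[16] V. Sharan, S. Kakade, P. Liang and G. Valiant, Prediction with a short memory, arXiv:1612.02526 (2016).

[17] S. Park and S. Tu, Short-context prediction in continuous-state dynamical systems, arXiv:2612.21956 (2026).

[18] M. Ghisi and M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **12**, 1001 (2013).

[19] R. Atar and O. Zeitouni, Lyapunov exponents for finite state nonlinear filtering, *SIAM J. Control Optim.* **35**, 36 (1997).

[20] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. (Springer, 1981), Chap. 3.

[21] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1* (American Mathematical Society, 2005).

[22] T. A. Louis, Finding the observed information matrix when using the EM algorithm, *J. R. Stat. Soc. B* **44**, 226 (1982).

[23] S. Karlin, *Total Positivity* (Stanford University Press, 1968).
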